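# Beyond the Cold-Start Mass: Sharp Regret and Routing Thresholds for Finite Reward Classes without Logged Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Malmir et al. (2026) select among ad-ranking policies without logged propensities by replaying a mixture-weighted reward model. Asymptotically, they trust the selection when twice the cold-start mass fits a regret budget. We determine how far this guarantee can be improved, including the leading constants.

Consider $n$ i.i.d. impressions, deterministic candidates, and a known class of at most $e^d$ reward models containing the true one. Suppose each candidate's action has logging probability at least $\kappa$, except on contexts of mass $\mu$. In the worst case over such classes, the optimal high-probability regret is
$$\mu+(1+o(1))\,\frac{d}{2\kappa n},$$
provided $\sqrt{\kappa n}\ll d\ll(1-\mu)\kappa n$, with a logarithmic margin on the left, and $\kappa\le 1/(N+2)$ for $N$ candidates. The smallest regret that can be *certified* from the log, by a rule valid under every logging policy, is $\mu+(1+o(1))\,d/(\kappa n)$ when also $\kappa\to0$. Certifying a selection therefore takes twice as much data as making it. Weighted reward modeling can incur regret of order $\sqrt{d/(\kappa n)}$ for every choice of positive, label-independent weights. Our upper bounds are finite-sample and tolerate uniform misspecification, but they are not computationally efficient.

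## 1 Introduction

An ad platform can test only a few ranking policies online, so it screens the others on production logs. These logs pass through auctions and business rules, and the probability of showing a given ad is usually not recorded. The evaluator must decide which candidate looks best, and whether the evidence is strong enough to skip an A/B test.

Malmir et al. (2026) address both decisions with the Direct Method (DM). They train one reward model with weights from a domain classifier, and bound its value error by overlap, cold-start, and replay terms. Their routing rule accepts the offline winner if $2\mu\le\Delta$, where $\mu$ is the largest cold-start mass and $\Delta$ is the regret budget. They note two limitations: the rule is asymptotic, and computing $\mu$ requires control of the classifier's error.

We ask what the best possible rule achieves at finite sample size, with nothing assumed about the form of the logging policy. Our contributions are:

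(1) **The exact cost of missing propensities.** For reward classes of log-size $d$, regret $\mu+d/(2\kappa n)$ is attainable up to a remainder free of $d$. For small $\kappa$ and large $d\ll(1-\mu)\kappa n$, neither coefficient can be lowered in the worst case.

(2) **A finite-sample routing rule and its limit.** We give a regret certificate that is valid under every logging policy, provided the class approximates the reward uniformly to a known accuracy. It requires neither $\mu$ nor $\kappa$. Its size is at most $\inf_\kappa\{\mu(\kappa)+d/(\kappa n)+\text{remainder}\}$, and the coefficient of $d/(\kappa n)$ is optimal as $\kappa\to0$.

(3) **A separation from reweighting.** On an instance with no cold start and no misspecification, weighted DM has regret of order $\sqrt{d/(\kappa n)}$. This holds for all positive, label-independent weights, including the true mixture weights.

## 2 Literature Review

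The dependence of policy values on unsupported actions is the subject of partial identification (Manski, 1990) and of evaluation with deficient support (Sachdeva et al., 2020; Khan et al., 2024). The coefficient $1$ on $\mu$ is the familiar identification bound. Our subject is the term that follows it. Robins and Ritov (1997) showed that unknown propensities can prevent uniformly consistent estimation even under good overlap.

Balancing methods exploit an outcome model when no propensity model is available (Athey et al., 2018; Kallus, 2018; Hirshberg and Wager, 2021). The closest work is Gu et al. (2026). For the partial linear model with an unlearnable treatment regression, they prove that the optimal rate is $n^{-1/2}$ plus the approximation error plus the *square* of the outcome learner's stochastic error. They extend the estimator to average treatment effects. Gu (2026) and Hu and Simchi-Levi (2026) also allow a treatment model. Thus the order $d/n$ under fixed overlap is not new.

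These bounds hold up to constants that depend on boundedness and non-degeneracy conditions. They allow $L_2$ misspecification and Rademacher complexities, which we do not. For $d$ discrete covariate values, Zeng et al. (2024) bound the plug-in bias by $d/(\kappa n)$ and prove a lower bound of order $d/(n\log n)$, with a constant depending on $\kappa$. Cai and Guo (2017) study the related limits of honest intervals in sparse regression. To our knowledge, the sharp constants below are new, as is the factor of two between selection and certification.

Our proofs borrow several ideas:

- The scores are doubly robust (Dudík et al., 2011), with nuisances fitted sequentially as in Luedtke and van der Laan (2016).
- Passing from a Bayesian forecaster to a worst-case one follows the calibration and testing literature (Foster and Vohra, 1998; Sandroni, 2003; Vovk et al., 2005).
- The lower bounds combine correlated perturbations of propensity and reward (Robins et al., 2009) with soft covering (Wyner, 1975; Han and Verdú, 1993).

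## 3 Approach

### 3.1 Problem Setup

Contexts and actions range over finite sets, whose sizes enter no bound. There are $N\ge2$ known deterministic candidates $\pi_1,\dots,\pi_N$. An *instance* consists of a context distribution $P_X$, a logging policy $\pi_0(a\mid x)$, and a reward function $r^\star$ with values in $[0,1]$. The logging policy describes the whole delivery pipeline and is arbitrary and unknown. The log contains $n$ independent records
$$X_i\sim P_X,\qquad A_i\sim\pi_0(\cdot\mid X_i),\qquad Y_i\sim\mathrm{Bernoulli}\big(r^\star(X_i,A_i)\big).$$
Write $V_j=\mathbb E\,r^\star(X,\pi_j(X))$. Selecting $\hat\jmath$ incurs $\mathrm{Regret}=\max_jV_j-V_{\hat\jmath}$. Procedures may be randomized.

**Assumption 3.1.** The evaluator knows a class $\mathcal F$ of $[0,1]$-valued reward models with $\log|\mathcal F|\le d$, and a number $\varepsilon\ge0$, such that $\|f-r^\star\|_\infty\le\varepsilon$ for some $f\in\mathcal F$.

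An infinite class can be replaced by a uniform cover. We call an instance *realizable* if $r^\star\in\mathcal F$.

**Definition 3.2 (Cold-start mass).** For $\kappa\in(0,1]$, let
$$\mu(\kappa)=\max_jP_X\big(\pi_0(\pi_j(X)\mid X)<\kappa\big).$$

Malmir et al. instead threshold the domain posterior at $\tau$. With $\kappa=\tau/(1-\tau)$, their cold-start event is $\pi_0(a\mid x)<\kappa M(x,a)$, where $M(x,a)\ge1$ counts the candidates choosing $a$ at $x$. Their mass is therefore at least $\mu(\kappa)$, so our upper bounds also hold with their definition. The two definitions agree on the instances for which our lower bounds assert a cold-start mass.

**Definition 3.3 (Certificate).** A procedure returning $(\hat\jmath,B)$ is *$\delta$-valid* if $\Pr(\mathrm{Regret}>B)\le\delta$ on every instance satisfying Assumption 3.1, whatever its overlap.

### 3.2 Forecast-Weighted Scores

Suppose first that the instance is drawn from a known prior. Let $Q_i(a,y)$ be the predictive probability of $(A_i,Y_i)=(a,y)$, given $X_i$ and the earlier records. For a threshold $\kappa$ and an action $a$, put
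$$u_y=\frac{Q_i(a,y)}{\kappa},\qquad s=u_0+u_1,\qquad k=\max\{s,1\},\qquad m=\frac{u_1+(k-s)/2}{k}.\tag{1}$$
If the predicted propensity is below $\kappa$, this pads it to $\kappa$ with equal amounts of clicks and non-clicks. Define
$$\psi_i(a)=m+\mathbf 1\{A_i=a\}\frac{Y_i-m}{\kappa k},\qquad \widehat V_j=\frac1n\sum_{i=1}^n\psi_i(\pi_j(X_i)).\tag{2}$$

The bias of a doubly robust score is the product of a reward error and a propensity error. We show that whenever this product is large, the true reward model can win money by betting against the forecast. At most $e^d$ models are betting, so with high probability none gains much more than $d$ in log-wealth. This one budget covers both errors and both candidates in a comparison. The minimax theorem then removes the prior.

### 3.3 Regret and Certificate Bounds

For $\delta\in(0,1)$, write
$$L=\log\frac{9N^2n}{\delta},\qquad \mathrm{Rem}(\kappa)=54\Big(\varepsilon+\sqrt{\frac{L}{\kappa n}}\Big).$$

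**Theorem 3.4 (Selection and certification without propensities).** Fix $\mathcal F$, $\varepsilon$, $\delta$, $n$, and the candidates.

(a) For each $\kappa\in(0,1]$ there is a procedure such that, on every instance satisfying Assumption 3.1, with probability at least $1-\delta$,
$$\mathrm{Regret}\le\mu(\kappa)+\frac{d}{2\kappa n}+\mathrm{Rem}(\kappa).$$

(b) There is a procedure returning $(\hat\jmath,B)$ such that, on every instance satisfying Assumption 3.1, with probability at least $1-\delta$,
$$\mathrm{Regret}\le B\le\inf_{0<\kappa\le1}\Big\{\mu(\kappa)+\frac{d}{\kappa n}+\mathrm{Rem}(\kappa)\Big\}.$$

The proof is in Appendices A and B.

**Remark 3.5 (Finite-sample routing).** Trust the selection if $B\le\Delta$, and otherwise run an A/B test. The probability of trusting a selection whose regret exceeds $\Delta$ is at most $\delta$. With probability at least $1-\delta$, the rule trusts whenever some threshold $\kappa$ brings the bound in (b) within the budget. The misspecification $\varepsilon$ is not amplified by $1/\kappa$ or by $N$.

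## 4 Hard Instances

### 4.1 Lower Bounds for All Procedures

**Theorem 4.1 (Both constants are optimal).** Let $\varepsilon=0$, $0<\kappa\le1/(N+2)$, $0\le\mu<1$, and $d\ge100$. Suppose that
$$\alpha:=\frac{d}{(1-\mu)\kappa n}\le1.$$
For each part below there are candidates, a context distribution, and a class with $\log|\mathcal F|\le d$, all known to the evaluator, with the stated property.

(a) For every procedure there is a realizable instance with $\mu(\kappa)\le\mu$ on which, with probability at least $2/5$,
$$\mathrm{Regret}\ge\mu+\frac{1-6/\sqrt d}{1+2\sqrt\alpha}\cdot\frac{d}{2\kappa n}.$$

(b) There is a realizable instance with $\mu(\kappa)\le\mu$ on which every $\delta$-valid procedure has, with probability at least $0.9-2\delta$,
$$B\ge\mu+\frac{(1-\kappa)(1-6/d)}{1+\alpha}\cdot\frac{d}{\kappa n}.$$

The proof is in Appendix C. In (a), the logger and the reward vary together along one of exponentially many features, and the log is just too short to find it. In (b), the log cannot exclude a hidden set of contexts on which a candidate's ad is always clicked but never shown.

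To combine the bounds, take $\varepsilon=0$ and make two definitions. Let $R^\star$ be the infimum of budgets $\Delta$ such that, for all candidates and every class with $\log|\mathcal F|\le d$, some procedure has $\Pr(\mathrm{Regret}\le\Delta)\ge1-\delta$ on all realizable instances with $\mu(\kappa)\le\mu$. Define $B^\star$ likewise, but require a $\delta$-valid procedure with $\Pr(B\le\Delta)\ge1-\delta$ on those instances.

**Corollary 4.2 (Certification doubles the cost).** Let $\delta\le1/4$ and $\kappa\le1/(N+2)$. Along any sequence with $\sqrt{\kappa nL}=o(d)$ and $d=o((1-\mu)\kappa n)$,
$$R^\star=\mu+(1+o(1))\frac{d}{2\kappa n},\qquad 1-\kappa-o(1)\le\frac{B^\star-\mu}{d/(\kappa n)}\le1+o(1).$$
In particular, $(B^\star-\mu)/(R^\star-\mu)\to2$ if also $\kappa\to0$.

*Proof.* The conditions give $d\to\infty$, $\alpha\to0$, and $\mathrm{Rem}(\kappa)=o(d/(\kappa n))$. The probabilities in Theorem 4.1 exceed $\delta$. Apply Theorems 3.4 and 4.1. ∎

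In this regime, meeting a budget $\Delta>\mu$ takes about $d/(2\kappa(\Delta-\mu))$ impressions in the worst case. For small $\kappa$, certifying it takes twice as many.

### 4.2 Comparison with Weighted Reward Modeling

Weighted DM minimizes a weighted squared or log loss over $\mathcal F$, then selects the candidate with the largest replay mean on independent contexts. We allow any weights that are positive on the candidates' actions and independent of the training labels given the training impressions. This includes the true mixture weights and the clipped, sample-split weights of Malmir et al.

**Proposition 4.3 (No such weighting is optimal).** Let $\kappa\le1/2$ and $\kappa n\ge d$. There is a realizable instance with $N=2$, $\log|\mathcal F|\le d$, and $\mu(\kappa)=0$ on which, for any such weights,
$$\mathrm{Regret}\ge\frac1{300}\sqrt{\frac{\lfloor d\rfloor}{\kappa n}}$$
with probability tending to one as $d$ and the number of replay contexts tend to infinity.

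The proof is in Appendix D.

With logged propensities, the standard score $\tfrac12+\mathbf 1\{A=a\}(Y-\tfrac12)/\max\{\pi_0(a\mid X),\kappa\}$ is available. Its bias is at most $\tfrac12$ on cold contexts and zero elsewhere. Bernstein's inequality gives regret $\mu(\kappa)+O(\sqrt{L/(\kappa n)})$, with no dependence on $d$. The table compares the four cases in the regime of Corollary 4.2.

| Evaluator | Worst-case guarantee |
|---|---|
| Propensities logged | $\mu+o(d/(\kappa n))$ |
| Best selection without propensities | $\mu+(1+o(1))\,d/(2\kappa n)$ |
| Best valid certificate without propensities, $\kappa\to0$ | $\mu+(1+o(1))\,d/(\kappa n)$ |
| Weighted DM, already at $\mu=0$ and $N=2$ | $\Omega(\sqrt{d/(\kappa n)})$ |

## 5 Conclusions

For finite reward classes, the threshold $2\mu$ can be replaced by $\mu$ plus an explicit finite-sample term, and the routing decision can be made from the log alone. In the regime of Corollary 4.2, missing propensities cost $d/(2\kappa n)$ in regret. Having to verify overlap as well doubles that cost when $\kappa$ is small. Label-independent reweighting of a reward model's loss does not reach either limit.

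**Limitations.** Our procedures come from a minimax argument, and we give no efficient implementation. The lower bounds are worst-case over classes and use contexts with exponentially many features, so particular classes may be easier. We assume i.i.d. logs, deterministic candidates, and a known uniform bound $\varepsilon$. The constants concern high-probability regret in the stated regime. For fixed $\kappa$, the certificate constant is determined only up to the factor $1-\kappa$. We do not claim that $\mathrm{Rem}(\kappa)$ is optimal.

## Appendix A. Converting Bias into Bets

Write $P_f(1)=f$ and $P_f(0)=1-f$, and let $\mathbb E_f$ denote expectation over $Y\sim P_f$.

Call $r\in[0,1]$ *compatible* with $f$ if $f$ lies between $r$ and $\frac12$, inclusive, and $|f-r|\le2\varepsilon$. Then
$$P_r(y)\le(1+4\varepsilon)P_f(y)\qquad(y=0,1).\tag{3}$$
Indeed, $P_r(y)\le P_f(y)$ if $P_f(y)<\frac12$, and otherwise $2\varepsilon\le4\varepsilon P_f(y)$.

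Fix $u_0,u_1\ge0$, and define $s,k,m$ by (1). Fix also $f\in[0,1]$ and $\sigma\in\{\pm1\}$, and put $b=\sigma(m-f)$.

A *bet* is a pair $\theta=(\theta_0,\theta_1)$, where $\theta_y=-\infty$ is allowed only if $P_f(y)=0$. Its *cost* is
$$c=\sum_yu_y(e^{\theta_y}-1).$$
It *earns* $\eta$ if, for all compatible $r$ and all $\lambda\in(0,1]$,
$$\log\mathbb E_r\,e^{\lambda(\eta-\theta_Y)}\le\frac{8\lambda\varepsilon+2\lambda^2}{k}.\tag{4}$$

**Lemma A.1.**

(i) There are $g\in[0,1]$ and a bet of cost at most $g-2b$ that earns $g-2b/k$.

(ii) There is a bet of cost at most $\frac12(1-s)_+-b$ that earns $-b/k$.

*Proof.* Either of the following conditions implies (4):

- (I) $|\theta_1-\theta_0|\le4/k$ and $\mathbb E_f\theta_Y\ge\eta$. Then $\mathbb E_r\theta_Y\ge\eta-8\varepsilon/k$, and Hoeffding's lemma applies.
- (II) $\mathbb E_re^{-\theta_Y}\le e^{-\eta+8\varepsilon/k}$ for all compatible $r$. Then Jensen's inequality for $x\mapsto x^\lambda$ applies.

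By (1), the cost equals
$$c=k\big(\mathbb E_me^{\theta_Y}-1\big)-(1-s)_+\Big(\frac{e^{\theta_0}+e^{\theta_1}}2-1\Big).\tag{5}$$

The *linear bet at level $\eta$* is $\theta_y=\eta+\zeta(y-f)$, with $\zeta=4(f-m)/k$. It earns $\eta$ by (I). By Hoeffding's lemma and $k\ge1$,
$$\mathbb E_me^{\theta_Y}\le\exp\Big(\eta-\frac{4b^2}k+\frac{2b^2}{k^2}\Big)\le\exp\Big(\eta-\frac{2b^2}k\Big).\tag{6}$$

**Part (i).** There are four cases.

*Case 1: $b\le0$.* Take $g=0$ and the linear bet at level $\eta=-2b/k\ge0$. By (6), $\mathbb E_me^{\theta_Y}\le e^{\eta-\eta^2/2}\le1+\eta$. Since $|\zeta|=2\eta$, we have $\theta_0+\theta_1\ge0$. The last bracket in (5) is therefore nonnegative, and $c\le k\eta=-2b$.

*Case 2: $0<2b\le k$ and $s\ge1$.* Take $g=2b^2/k\le1$ and the linear bet at level $g-2b/k$. By (5) and (6),
$$c\le k(e^{-2b/k}-1)\le-2b+2b^2/k=g-2b.$$

*Case 3: $0<2b\le k$ and $s<1$.* Here $k=1$. Take $g=2b$ and $\theta=0$.

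*Case 4: $2b>k$.* Take $g=1$ and $e^{\theta_y}=2P_f(y)$. Since $b>\frac12$, the numbers $f$ and $m$ lie on opposite sides of $\frac12$, and $|2f-1|+|2m-1|=2b$. Using $xy\ge x+y-1$ on $[0,1]^2$,
$$c=(2f-1)(u_1-u_0)=-k\,|2f-1|\,|2m-1|\le1-2b.$$
By (3) and $k<2$, we have $\mathbb E_re^{-\theta_Y}\le1+4\varepsilon\le e^{8\varepsilon/k}$. Since $1-2b/k<0$, condition (II) holds with $\eta=1-2b/k$.

**Part (ii).** If $b\le0$, halve the bet of Case 1. Convexity of the cost gives $c\le-b$, and (I) holds with $\eta=-b/k$.

If $b>0$, choose $y$ with $p:=P_m(y)=P_f(y)+b$. Set $e^{\theta_y}=1-b/(kp)$ and $\theta_{1-y}=0$. The first term of (5) is $-b$, and the last bracket is at least $-\frac12$. This gives the cost bound.

If $P_f(y)=0$, then $P_r(y)=0$ and $\mathbb E_re^{-\theta_Y}=1$. Otherwise, (3) and $p-b/k\ge P_f(y)$ give
$$\mathbb E_re^{-\theta_Y}=1+P_r(y)\frac{b/k}{p-b/k}\le1+(1+4\varepsilon)\frac bk.$$
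In both cases (II) holds with $\eta=-b/k$. ∎

## Appendix B. Proof of Theorem 3.4: Selection and Certification

**Reduction to a prior.** We use Fan's (1953) minimax theorem. It states that $\max_{\mathcal K}\inf_{\mathcal P}\Phi=\inf_{\mathcal P}\max_{\mathcal K}\Phi$ if $\mathcal K$ is compact and convex, $\mathcal P$ is convex, and $\Phi$ is concave and upper semicontinuous on $\mathcal K$ and convex on $\mathcal P$.

There are finitely many possible logs. Randomized procedures with outputs in $\{1,\dots,N\}\times[0,1]$ therefore form a weakly compact convex set. On each instance, the outputs satisfying the claimed inequalities form a closed set. Hence the success probability is affine and upper semicontinuous in the procedure.

It thus suffices to succeed with probability $1-\delta$ under each finitely supported prior on instances satisfying Assumption 3.1, using a procedure that knows the prior. Fix such a prior. Let $\mathsf Q$ be the resulting marginal law of the log, and use the scores (2). Write $H_i$ for $X_i$ together with the first $i-1$ records.

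**Preliminaries.** Move every prediction of every $f\in\mathcal F$ toward $\frac12$ by $\varepsilon$, stopping at $\frac12$. Call the resulting class $\mathcal F^\circ$. For each instance, some $f^\circ\in\mathcal F^\circ$ is such that $r^\star$ is compatible with $f^\circ$ at every impression.

Fix $\kappa$ with $\kappa n\ge L$, since the bounds are trivial otherwise. Put $\rho=\sqrt{L/(\kappa n)}\le1$, so that $L/\rho=\rho\kappa n$.

We repeatedly use the following form of Markov's inequality. If an adapted sequence satisfies $\mathbb E[e^{Z_i}\mid\text{past}]\le1$, then $\sum_iZ_i\le L$ except with probability $e^{-L}$. Some applications are under $\mathsf Q$, and others are conditional on the instance. Both kinds bound failure probabilities under the joint law of the instance and the log.

**Cold-start estimate.** Fix an instance, a candidate $j$, and $H_i$-measurable numbers $g_i\in[0,1]$. Let $I_i=\mathbf 1\{A_i=\pi_j(X_i)\}$. Except with probability $2e^{-L}$,
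$$\sum_ig_i(\kappa-I_i)\le\kappa n\big(\mu(\kappa)+3\rho\big).\tag{7}$$
To see this, put $p_i=\min\{\kappa,\pi_0(\pi_j(X_i)\mid X_i)\}$. Then
$$\mathbb E[e^{-\rho g_iI_i}\mid H_i]\le\exp\big(p_i(e^{-\rho g_i}-1)\big)\le\exp\big(-\rho g_ip_i+\kappa\rho^2/2\big).$$
Thus $\sum_ig_i(p_i-I_i)\le\frac32\rho\kappa n$. Also $g_i(\kappa-p_i)\le\kappa\mathbf 1\{p_i<\kappa\}$, and Hoeffding's inequality gives $\sum_i\mathbf 1\{p_i<\kappa\}\le n(\mu(\kappa)+\rho)$. This proves (7).

**Comparing two candidates.** Fix $j\ne l$, and let
$$D_{jl}=(\widehat V_j-\widehat V_l)-(V_j-V_l).$$
Each round with $\pi_j(X_i)\ne\pi_l(X_i)$ contributes two *terms*: $(a,\sigma)=(\pi_j(X_i),+1)$ and $(a,\sigma)=(\pi_l(X_i),-1)$. Unindexed sums run over these at most $2n$ terms. In a term, write $I=\mathbf 1\{A_i=a\}$, $Y=Y_i$, and $r=r^\star(X_i,a)$. At most one indicator $I$ equals one in each round.

For every $f\in\mathcal F^\circ$ and every term, choose a bet from Lemma A.1 applied to the number $f(X_i,a)$. Use part (i) throughout when proving (a), and part (ii) when proving (b). These bets are $H_i$-measurable. Each of the next five statements fails with probability at most $e^{-L}$.

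Under $\mathsf Q$:
$$\sum(I\theta_Y-\kappa c)\le d+L\qquad\text{for all }f\in\mathcal F^\circ,\tag{8}$$
$$\sum I/k\le5\kappa n.\tag{9}$$
For (8), the two terms of a round satisfy $\mathbb E[e^{I\theta_Y+I'\theta'_Y}\mid H_i]=1+\kappa(c+c')\le e^{\kappa(c+c')}$. Take a union bound over $f$. For (9), the predicted propensity $\kappa s$ is at most $\kappa k$. Hence $\mathbb E[e^{I/k+I'/k'}\mid H_i]\le e^{2(e-1)\kappa}$, and $2(e-1)\kappa n+L\le5\kappa n$.

Conditional on the instance, with the bets of $f^\circ$ and their earnings $\eta$:
$$\sum I(\eta-\theta_Y)\le\rho\kappa n+(8\varepsilon+2\rho)\sum I/k,\tag{10}$$
$$\sum I\sigma(Y-r)/k\le\rho\kappa n+\frac\rho8\sum I/k,\tag{11}$$
$$\sum\sigma r\le n(V_j-V_l)+\tfrac32\rho n.\tag{12}$$
For (10) and (11), condition on $H_i$ and $A_i$. Then apply (4) and Hoeffding's lemma, respectively, with parameter $\rho$. Statement (12) is Hoeffding's inequality for $n$ independent variables in $[-1,1]$.

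Work on these events, with $b=\sigma(m-f^\circ(X_i,a))$. Expanding (2) gives
$$\kappa\sigma(\psi_i(a)-r)\le b\Big(\kappa-\frac Ik\Big)+\frac{I\sigma(Y-r)}k+2\varepsilon\Big(\kappa+\frac Ik\Big).$$
Sum over terms and use (9), (11), and (12):
$$\kappa nD_{jl}\le\sum b\Big(\kappa-\frac Ik\Big)+\kappa n(14\varepsilon+4\rho).\tag{13}$$
By (8), (9), (10), and $L\le\rho\kappa n$,
$$\sum(I\eta-\kappa c)\le d+\kappa n(40\varepsilon+12\rho).\tag{14}$$

**Part (a).** Lemma A.1(i) gives $2b\le g-c$ and $\eta=g-2b/k$. Therefore
$$2b(\kappa-I/k)\le(I\eta-\kappa c)+g(\kappa-I).$$
Apply (7) to $j$ and to $l$, with $g_i=0$ in rounds where they agree. With (13) and (14), this gives
$$D_{jl}\le\mu(\kappa)+\frac d{2\kappa n}+34\varepsilon+13\rho.$$
This holds for all ordered pairs except with probability $9N^2e^{-L}\le\delta$. Select $\hat\jmath\in\arg\max_j\widehat V_j$. If $l$ is a best candidate and $l\ne\hat\jmath$, then $\mathrm{Regret}\le D_{\hat\jmath l}$. This proves (a).

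**Part (b).** Lemma A.1(ii) gives
$$b(\kappa-I/k)\le(I\eta-\kappa c)+\tfrac\kappa2(1-s)_+.$$
Let $s_{ij}$ be the value of $s$ in round $i$ at action $\pi_j(X_i)$. Define the observable quantity $\widehat\mu_j=n^{-1}\sum_i(1-s_{ij})_+$. By (13) and (14),
$$D_{jl}\le B_\kappa:=\max_{j'}\widehat\mu_{j'}+\frac d{\kappa n}+54\varepsilon+16\rho.\tag{15}$$

To bound $\widehat\mu_j$, put $g_i=\mathbf 1\{s_{ij}<1\}$ and $I_i=\mathbf 1\{A_i=\pi_j(X_i)\}$. Then
$$\kappa n\widehat\mu_j=\sum_ig_i(\kappa-I_i)+\sum_ig_i(I_i-\kappa s_{ij}).$$
The first sum is bounded by (7). For the second, under $\mathsf Q$,
$$\mathbb E\big[e^{\rho g_i(I_i-\kappa s_{ij})}\mid H_i\big]\le\exp\big(g_i\kappa s_{ij}(e^\rho-1-\rho)\big)\le e^{\kappa\rho^2}.$$
So it is at most $2\rho\kappa n$ except with probability $e^{-L}$. Hence
$$B_\kappa\le\mu(\kappa)+\frac d{\kappa n}+54\varepsilon+21\rho.\tag{16}$$

Run this construction for every $\kappa\in\{1/n,2/n,\dots,1\}$ with $\kappa n\ge L$. All the events hold together except with probability $8N^2ne^{-L}\le\delta$. Choose the $\kappa$ minimizing $B_\kappa$, and return its maximizer of $\widehat V_j$ together with $B=\min\{1,B_\kappa\}$. If the grid is empty, return any candidate and $B=1$. By (15), $\mathrm{Regret}\le B$.

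Finally, take any $\kappa$ for which the expression in Theorem 3.4(b) is below $1$. Then $\kappa n>d$ and $\kappa n>54^2L$. So $\kappa'=\lfloor\kappa n\rfloor/n$ lies on the grid, and its parameter satisfies $\rho'\le\sqrt2\rho$. Moreover,
$$\mu(\kappa')\le\mu(\kappa),\qquad \frac d{\kappa'n}\le\frac d{\kappa n}+\frac1{\kappa'n}\le\frac d{\kappa n}+\rho'.$$
Applying (16) at $\kappa'$ proves (b), since $22\sqrt2<54$. ∎

## Appendix C. Proof of Theorem 4.1: Lower Bounds

Both constructions have actions $\{0,1,2\}$ and candidates $\pi_1\equiv1$, $\pi_2\equiv2$, and $\pi_j\equiv0$ for $j\ge3$. Action $0$ has reward zero.

A context is $(U,W_1,\dots,W_M)$, with independent coordinates, $U\sim\mathrm{Bernoulli}(\mu)$, and $M=\lfloor(e^d-1)/2\rfloor\ge e^d/4$. The logger always plays $0$ when $U=1$. There are $2M$ instances, indexed by $h\le M$ and $j^\star\in\{1,2\}$. The class $\mathcal F$ consists of their reward functions and the zero function, so $\log|\mathcal F|\le d$.

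**Soft covering.** Let $\mathsf P_1,\dots,\mathsf P_M$ have likelihood ratios $\Lambda_h$ with respect to a law $\mathsf P_0$. Suppose that, under $\mathsf P_0$ and given a $\sigma$-field $\mathcal G$, the $\Lambda_h$ are i.i.d. with mean one. Let $\bar{\mathsf P}=M^{-1}\sum_h\mathsf P_h$. Then, for every $K>0$,
$$\mathrm{TV}(\bar{\mathsf P},\mathsf P_0)\le\tfrac12\sqrt{\mathbb E_0\Lambda_1^2/M},\qquad \mathrm{TV}(\bar{\mathsf P},\mathsf P_0)\le\mathsf P_1(\Lambda_1>K)+\tfrac12\sqrt{K/M}.\tag{17}$$
The distance equals $\frac12\mathbb E_0|M^{-1}\sum_h\Lambda_h-1|$, so the first bound is Cauchy–Schwarz.

For the second, split each $\Lambda_h$ according to whether it exceeds $K$, and center both parts given $\mathcal G$. The average of the lower parts has second moment at most $K/M$. The average of the upper parts has mean absolute value at most $2\mathsf P_1(\Lambda_1>K)$.

Below, $\mathcal G$ is generated by all the $(U_i,A_i,Y_i)$.

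**Part (a): construction.** Let the $W_h$ be uniform signs, and set
$$w^2=\frac{d-6\sqrt d}{2(1-\mu)\kappa n}\le\alpha,\qquad\beta=\frac w{1+w}\le\frac12,\qquad p=\frac\kappa{1-\beta}\le2\kappa.$$
Instance $(h,j^\star)$ is defined as follows. When $U=1$, let $r^\star(x,a)=\mathbf 1\{a=j^\star\}$. When $U=0$, put $t_a=1+(-1)^a\beta W_h$ for $a=1,2$, and let
$$\pi_0(a\mid x)=p\,t_a,\qquad r^\star(x,a)=\begin{cases}1/(2t_a),&a=j^\star,\\1-1/(2t_a),&a=3-j^\star.\end{cases}$$
These rewards lie in $[0,1]$. We have $p\,t_a\ge\kappa$ and $\pi_0(0\mid x)=1-2p\ge(N-2)\kappa$. The cold-start mass is therefore $\mu$ under either definition.

Since $\mathbb E[1/t_a]=1/(1-\beta^2)$, any selection other than $j^\star$ has regret at least
$$\mu+(1-\mu)\frac{\beta^2}{1-\beta^2}=\mu+\frac{(1-\mu)w^2}{1+2w}.$$
This is at least the bound claimed.

**Part (a): indistinguishability.** Let $\mathsf P_0$ have the same context distribution, with $(A,Y)$ independent of the signs given $U$. When $U=0$, each pair in $\{1,2\}\times\{0,1\}$ has probability $p/2$. All remaining probability goes to $(0,0)$.

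The likelihood ratio of one record under instance $(h,j^\star)$ equals $1+2(-1)^A\beta W_h$ when $(A,Y)$ is $(j^\star,0)$ or $(3-j^\star,1)$. It equals $1$ otherwise. The first event has $\mathsf P_0$-probability $(1-\mu)p$. For each fixed $j^\star$, the hypothesis of (17) therefore holds.

Let
$$J(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].$$
Its power series has nonnegative coefficients summing to $\log2$, so $J(x)\le x^2/2+x^4/5$ on $[0,1]$. Hence $J(2\beta)\le2\beta^2/(1-\beta)$. Under $\mathsf P_h$,
$$\mathbb E\log\Lambda_h=n(1-\mu)pJ(2\beta)\le2(1-\mu)\kappa nw^2=d-6\sqrt d.$$
The inequality $(1+u)\log^2(1+u)\le u^2$ gives
$$\mathrm{Var}(\log\Lambda_h)\le4n(1-\mu)p\beta^2\le2d.$$
Apply Chebyshev's inequality and (17) with $K=e^{d-\sqrt d}$:
$$\mathrm{TV}(\bar{\mathsf P},\mathsf P_0)\le\frac2{25}+e^{-\sqrt d/2}<0.09.$$

For any procedure, some $j^\star\in\{1,2\}$ has $\mathsf P_0(\hat\jmath\ne j^\star)\ge\frac12$. For this $j^\star$, the error probability averaged over $h$ exceeds $2/5$. This proves (a).

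**Part (b): construction.** Now let $W_h\sim\mathrm{Bernoulli}(q)$, where
$$\frac q{1-q}=v:=\frac{(1-\kappa)(d-6)}{(1-\mu)\kappa n}\le\alpha\le1.$$
The reference instance, with law $\mathsf P_0$, has $r^\star\equiv0$. When $U=0$, it logs actions $0,1,2$ with probabilities $1-2\kappa,\kappa,\kappa$. Its cold-start mass is $\mu$ under either definition.

In instance $(h,j^\star)$, the reward is $1$ if $a=j^\star$ and $\max\{U,W_h\}=1$, and is $0$ otherwise. When $U=0$, let
$$\pi_0(j^\star\mid x)=\frac{\kappa(1-W_h)}{1-q}\le2\kappa.$$
Rescale the other two reference probabilities by a common factor so that the total is one. No click is ever logged. Any selection other than $j^\star$ has regret
$$G=\mu+(1-\mu)\frac v{1+v},$$
which is at least the bound claimed.

**Part (b): indistinguishability.** Given $U=0$, the probability $\pi_0(j^\star\mid X)$ has mean $\kappa$ and variance $\kappa^2v$. So the hypothesis of (17) holds, and one record has $\chi^2$-divergence
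$$(1-\mu)\frac{\kappa^2v}{\kappa(1-\kappa)}=\frac{d-6}n$$
from the reference. Thus $\mathbb E_0\Lambda_h^2\le e^{d-6}$, and (17) gives $\mathrm{TV}(\bar{\mathsf P},\mathsf P_0)\le e^{-3}<0.05$.

For a $\delta$-valid procedure, the event $\{\hat\jmath\ne j^\star,\ B<G\}$ has probability at most $\delta$ on every instance $(h,j^\star)$. Its $\mathsf P_0$-probability is therefore at most $\delta+0.05$. The two events for $j^\star=1,2$ cover $\{B<G\}$. Hence $\mathsf P_0(B\ge G)\ge0.9-2\delta$. ∎

## Appendix D. Proof of Proposition 4.3: Weighted Reward Modeling

Take $K=\lfloor d\rfloor$ equally likely contexts, candidates $\pi_1\equiv1$ and $\pi_2\equiv2$, and $\pi_0(1\mid x)=\pi_0(2\mid x)=\kappa$. Put $\bar n=\kappa n/K\ge1$ and $\gamma=1/(4\sqrt{8\bar n})$. Let
$$r^\star(x,0)=0,\qquad r^\star(x,1)=\tfrac12,\qquad r^\star(x,2)=\tfrac12+\gamma/25.$$
The class consists of the $2^K$ functions that agree with $r^\star$ off action $1$ and have $f(x,1)\in\{\frac12,\frac12+\gamma\}$ for each $x$.

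Let $n_x$ count the training impressions equal to $(x,1)$. Call $x$ *good* if $1\le n_x\le8\bar n$. The events $\{n_x=0\}$ are negatively correlated and have probability at most $e^{-1}$. The fraction of contexts with $n_x>8\bar n$ is at most $\sum_xn_x/(8\bar nK)=\frac18+o_P(1)$. Since $e^{-1}+\frac18<\frac12$, at least half the contexts are good with probability tending to one.

Condition on the impressions and the weights. In a good context, the weighted mean of the labels is
$$\frac12+\frac{\sum_iw_i\xi_i}{2\|w\|_1},$$
where the $\xi_i$ are independent uniform signs. Paley–Zygmund and symmetry give $\sum_iw_i\xi_i\ge\|w\|_2/2$ with probability at least $3/32$. On this event the weighted mean is at least $\frac12+1/(4\sqrt{n_x})\ge\frac12+\gamma$. Both losses then strictly prefer the prediction $\frac12+\gamma$.

These events are conditionally independent across contexts. The fitted model therefore predicts $\frac12+\gamma$ on a fraction at least $3/64-o_P(1)$ of contexts. Since $3/64>1/25$, the replay mean of $\pi_1$ exceeds that of $\pi_2$ with probability tending to one. The resulting regret is $\gamma/25\ge\sqrt{K/(\kappa n)}/300$. ∎
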